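# How Many Tails? Memory Lower Bounds for Matching the Optimal Tail Average on Bounded Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-Tailed Averaging keeps two running averages of optimization iterates, and under idealized assumptions one of them has a nearly optimal length once in a while. We ask how much storage is needed for a guarantee on the *loss*, assuming only that the loss is convex and lies in $[0,1]$ on the convex hull of the iterates. We consider algorithms that store $k\ge2$ linear combinations of iterates and may fall back on any earlier result. Over $n\ge1000k^2$ steps, we measure how far their loss exceeds that of the optimal tail, in the worst case over instances of any dimension.

At the worst step, the smallest achievable expected excess is $\Theta(\min\{1,\log n/k\})$. For deterministic algorithms that store running averages, the same holds for the mean over steps. For deterministic algorithms that store arbitrary linear combinations, it holds up to a factor of $\log k$. With randomization, however, the optimal mean excess is $\Theta(\log k/k)$, independent of the length of the run. An anytime algorithm with random starting points attains it. The lower bounds hold even when the iterates come from gradient descent on the evaluated loss.

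## 1 Introduction

Averaging the iterates of stochastic optimization reduces their noise (Polyak and Juditsky, 1992), and averaging only the most recent ones also helps to forget the initial state (Rakhlin et al., 2011; Jain et al., 2018; Izmailov et al., 2018). The best number of iterates to include changes as optimization proceeds. Two-Tailed Averaging (2TA) (Melis, 2022) adapts it by comparing the losses of a short and a long running average. Under four assumptions on how the loss depends on the averaging length, the long average is at most about twice as long as the optimal tail, and its length is nearly optimal at least once between consecutive switches.

Melis leaves open how the loss of the long average relates to that of the optimal tail, and argues informally that long stretches of poor solutions should be unlikely. This raises three questions about any method with constant storage.

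- Can it be nearly optimal in loss at every step?
- Failing that, can it be nearly optimal at most steps?
- Can convexity of the loss replace the four assumptions?

We answer them for bounded convex losses and algorithms that store $k$ linear combinations of iterates. The error $\varepsilon$ below is small and additive, the run is long, and an algorithm may report its best solution so far.

- *Not at every step.* Error $\varepsilon$ at all $n$ steps takes $\Theta(\varepsilon^{-1}\log n)$ stored vectors, even with randomization.
- *Not at most steps, if deterministic.* For any deterministic algorithm with fixed $k$, there is a run in which the optimal tail has zero loss at a sixtieth of all steps, while the algorithm's loss never falls below $1/800$.
- *At most steps, if randomized.* Expected error $\varepsilon$ on average over steps takes $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ stored vectors, however long the run.

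So, in this model, the constant cost of 2TA is compatible with a loss guarantee based on convexity alone, but only for randomized algorithms and only at most steps. Our hard losses are piecewise linear, and their dimension grows with $n$.

## 2 Related Works

### 2.1 Averaging with Limited Storage

For a prescribed tail, sharp risk bounds are available in linear regression (Jain et al., 2018; Zhao et al., 2026). Le Roux (2019) approximates a tail of prescribed length with a constant number of accumulators. Karras et al. (2024) reconstruct averaging profiles after training from linear combinations of stored averages, and Meterez et al. (2026) maintain several exponential moving averages side by side. None of these works bounds the storage needed to compete with the tail that turns out to have the lowest loss. The closest result we know of is that of Melis (2022), which concerns lengths.

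### 2.2 Memory in Online Algorithms

Datar et al. (2002) approximate sums over sliding windows with $O(\varepsilon^{-1}\log n)$ buckets and prove matching lower bounds in bits. Hazan and Seshadhri (2009) give each expert a lifetime proportional to the largest power of two dividing its starting time. Our deterministic upper bound is a direct use of these ideas. Lu and Hazan (2022) reduce the number of experts to $O(\log\log n)$ at some cost in adaptive regret. Online checkpointing studies how evenly $k$ stored times can be spread (Bringmann et al., 2013; Bar-On et al., 2017).

In prediction with expert advice, sampling candidates into a small pool saves memory against oblivious adversaries (Peng and Zhang, 2023), while adaptive adversaries force much more memory (Peng and Rubinstein, 2023). Our randomized algorithm shares their principle that a candidate which is often good is soon sampled. Our lower bounds borrow the classical trace argument for widths (see Pinkus, 1985) and the idea of moving within the kernel of a few linear constraints (Beck and Fiala, 1981; Lovett and Meka, 2015).

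Section 3 defines the problem, Section 4 describes the algorithm, and Section 5 states the upper and lower bounds.

## 3 Problem Statement

An *instance* consists of iterates $\theta_1,\dots,\theta_n$ in a real vector space and a convex loss $f$ with $0\le f\le1$ on their convex hull. For simplicity, the loss is evaluated at every step. All intervals of steps are sets of integers. Write

$$\operatorname{avg}(s,t]=\frac{\theta_{s+1}+\dots+\theta_t}{t-s},\qquad f^{\mathcal O}(t)=\min_{0\le s<t}f(\operatorname{avg}(s,t]).$$

If an algorithm outputs $x_t$ at step $t$, its gap is $\operatorname{gap}(t)=(f(x_t)-f^{\mathcal O}(t))_+$. Its *worst gap* and *mean gap* are

$$\max_{t\le n}\mathbb E\operatorname{gap}(t)\qquad\text{and}\qquad\frac1n\sum_{t\le n}\mathbb E\operatorname{gap}(t).$$

Expectations are over the algorithm's random choices. As in 2TA, averaging does not feed back into the optimizer, so the instance does not depend on these choices.

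**Definition 1 ($k$-tailed algorithm).** The algorithm maintains sets of starting points with $S_0=\emptyset$, $S_t\subseteq S_{t-1}\cup\{t-1\}$ and $|S_t|\le k$. The points $\operatorname{avg}(s,t]$ with $s\in S_t$ are *available* at step $t$.

**Definition 2 ($k$-vector algorithm).** Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. The algorithm maintains subspaces of coefficient vectors with $V_0=\{0\}$, $V_t\subseteq V_{t-1}+\operatorname{span}(e_t)$ and $\dim V_t\le k$. The points $\sum_u w_u\theta_u$ with $w\in V_{t-1}+\operatorname{span}(e_t)$ and $\sum_u w_u=1$ are *available* at step $t$.

In both cases, $x_t$ may be any point that was available at step $t$ or earlier. Saving a point for later output is thus free, although our algorithm saves only one.

Every $k$-tailed algorithm is a $k$-vector algorithm, and the core of 2TA is 2-tailed. Definition 2 also covers exponential moving averages with adaptive rates, line searches between stored weights, and extrapolation with negative coefficients. It does not cover quantizing weights or rerunning the optimizer.

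In the lower bounds, decisions at step $t$ may depend on $n$ and on the entire restriction of $f$ to the span of $\theta_1,\dots,\theta_t$. In particular, the algorithm knows the optimal length exactly.

## 4 The Algorithm

The algorithm has integer parameters $q\ge2$ and $p$, with $2^p\ge8q$. Let

$$\beta(0)=1,\qquad \beta(x)=\max\{1,2^{\lfloor\log_2x\rfloor+1-p}\}\quad(x\ge1).$$

Call $a\ge0$ an *anchor* if $\beta(a)$ divides $a$. The anchors are the integers with at most $p$ significant binary digits, and their *cells* $[a,a+\beta(a))$ partition the nonnegative integers. Let $\gamma(a)$ be the largest power of two dividing $a$, with $\gamma(0)=\infty$.

**Algorithm 1 (Random-Tailed Averaging).**

1. On reaching an anchor $a$, draw a starting point $s_a$ uniformly from its cell, independently of everything else.
2. Maintain $\operatorname{avg}(s_a,t]$ during the steps $s_a<t\le a+4q\gamma(a)$.
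3. At each step, evaluate the maintained averages and output the best average seen so far.

At time $t$, the algorithm has starting points close to those of all tails longer than a fixed fraction of $t$. It usually misses any particular short tail. However, if short tails are good at many steps, then their starting points are spread over many cells, and a random start soon lands near one of them.

## 5 Analysis

All proofs are in the appendices. We begin with what can be achieved.

**Theorem 1 (Upper bounds).** Algorithm 1 maintains at most $2q(p+1)+1$ running averages. On every instance:

1. For $t<2^p$, it is deterministic and $\operatorname{gap}(t)\le2/q$.
2. For every $n$,
$$\frac1n\sum_{t\le n}\mathbb E\big(\operatorname{gap}(t)-2/q\big)_+\le\frac{2(q+1)}{2^p}.$$

Taking $8q^2\le2^p<16q^2$ gives mean gap at most $3/q$ at every horizon, with $O(q\log q)$ running averages. Taking $2^p$ just above $\max\{n,8q\}$ gives worst gap at most $2/q$. The next two theorems show that, for long runs, both choices are optimal up to constants.

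**Theorem 2 (The worst step).** Let $n\ge24k$ and $J=\lfloor\log_2(n/(12k))\rfloor$. For every randomized $k$-vector algorithm, there is an instance with $f^{\mathcal O}(t)=0$ at some step, while

$$\mathbb E\min_{t\le n}f(x_t)\ge\frac1{48\lceil2k/J\rceil}.$$

**Theorem 3 (The mean over steps).** Let $k\ge2$ and $n\ge1000k^2$. Every randomized $k$-vector algorithm has mean gap at least $\log_2k/(12288k)$ on some instance.

Without randomization, the dependence on $n$ persists even for the mean gap.

**Theorem 4 (Deterministic running averages).** Let $n\ge1000k$. For every deterministic $k$-tailed algorithm, there is an instance in which $f^{\mathcal O}(t)=0$ for at least $n/12$ steps, while

$$f(x_t)\ge\min\Big\{\frac1{28},\frac{\ln(n/(12k))}{224k}\Big\}\qquad\text{for all }t\le n.$$

**Theorem 5 (Deterministic linear combinations).** Let $1\le J\le k$ be integers and $n\ge(800k)^{18J}$. For every deterministic $k$-vector algorithm, there is an instance in which $f^{\mathcal O}(t)=0$ for at least $n/60$ steps, while

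$$f(x_t)\ge\frac J{800k}\qquad\text{for all }t\le n.$$

Theorem 5 needs the most work, because a single stored vector can mix information from all time scales.

Together, the theorems give the following minimax gaps for $k\ge2$ and $n\ge1000k^2$, where $\rho=\min\{1,\log n/k\}$.

| Algorithms | Worst gap | Mean gap |
|---|---|---|
| deterministic $k$-tailed | $\Theta(\rho)$ | $\Theta(\rho)$ |
| deterministic $k$-vector | $\Theta(\rho)$ | $O(\rho)$ and $\Omega(\min\{1,\frac{\log n}{k\log k}\})$ |
| randomized, either class | $\Theta(\rho)$ | $\Theta(\log k/k)$ |

When $n<(800k)^{18}$, the last lower bound in the second row follows from Theorem 3.

### 5.1 When Assumptions Hold

Assumptions 1 and 2 of Melis (2022) say, roughly, that the loss is unimodal in the averaging length. Assumption 4 says that the optimal length never decreases. With ties allowed, these do not remove the cost in Theorem 2.

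**Proposition 6 (Unimodal hard instances).** In the instance of Theorem 2, at every step the loss is nonincreasing in the averaging length up to the optimal length and nondecreasing after it. With ties resolved in favour of the shortest tail, the optimal length is nondecreasing in time.

The remaining Assumption 3 concerns the unbounded future of a run, and we make no claim about it. Nor do we claim that the instances of Theorems 3–5 satisfy these assumptions.

### 5.2 A Note on Pure Optimization

Our proofs take $\theta_t=e_t$. By a linear change of variables, the lower bounds hold for any linearly independent iterates with a suitable loss. One may still suspect that they exploit a mismatch between the training loss and the evaluated loss. No such mismatch is needed.

**Proposition 7 (Gradient descent instances).** Theorems 2–5 hold, with the bounds on losses and gaps halved, for instances in $\mathbb R^{n+1}$ whose iterates are produced by gradient descent with step size $1/2$ on the evaluated loss.

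## 6 Conclusions

For bounded convex losses and algorithms that store linear combinations of iterates, constant storage cannot match the optimal tail at every step, and without randomization it cannot do so on average either. Random starting points and one saved solution make it possible on average, at the optimal cost of $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ running averages.

A factor of $\log k$ remains open in the mean gap of deterministic $k$-vector algorithms. It would also be useful to know what happens for smooth losses or in low dimension. Our bounds are worst-case statements with unoptimized constants, and they do not conflict with the good performance of 2TA reported in language modelling.

## A Proof for the Algorithm

**Proof of Theorem 1.**

*Storage.* Suppose the average of an anchor $a\ge1$ is maintained at step $t$. Since $a<2^p\beta(a)\le2^p\gamma(a)$, we have $\gamma(a)\le a<t<2^{p+1}\gamma(a)$. So $\gamma(a)$ takes at most $p+1$ values. For each value $\gamma$, the interval $[t-4q\gamma,t)$ contains at most $2q$ odd multiples of $\gamma$. The anchor $0$ adds one more average.

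*Starting slightly early.* For $s'\le s<t$, convexity and $0\le f\le1$ give

$$f(\operatorname{avg}(s',t])\le f(\operatorname{avg}(s,t])+\frac{s-s'}{t-s'}.\tag{1}$$

For each $t$, fix an optimal starting point $s$, and put $\ell=t-s$ and $B=\beta(t)$.

*Long tails.* Suppose $\ell\ge qB$. Let $G\ge B$ be the largest power of two not exceeding $\ell/q$. Let $a$ be the largest multiple of $G$ with $a+G\le s$, or $a=0$ if $s<G$. Then $a$ is an anchor, $s_a\le s$, and $s-a<2G$. Its average is maintained at step $t$ because $t-a<(2q+2)G\le4q\gamma(a)$. By (1), $\operatorname{gap}(t)\le2/q$.

If instead $B=1$ and $\ell<q$, then $s$ is an anchor with a singleton cell, and the optimal tail itself is maintained. Since $B=1$ for $t<2^p$, part 1 follows.

*Short tails.* Call the remaining steps, with $B\ge2$ and $\ell<qB$, short. For such a step, let $Z_t$ be the set of integers in $[s-\ell/q,s]$. Then $|Z_t|>\ell/q$.

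Every $x\in Z_t$ satisfies $t-x<(q+1)B\le t/2$, because $B\le2t/2^p$. Hence $\beta(x)\ge B/2$, and the anchor $a$ of its cell satisfies $t-a<(2q+3)\beta(x)\le4q\gamma(a)$. By (1), if any starting point falls in $Z_t$, all outputs from step $t$ on have loss at most $f^{\mathcal O}(t)+1/q$.

Fix $v\in[0,1]$, and list the short steps up to $n$ with $f^{\mathcal O}(t)\le v$ as $t_1<t_2<\cdots$. Let $U=Z_{t_1}\cup\dots\cup Z_{t_r}$. If $Z_{t_i}$ lies in a maximal interval $K$ of $U$, then $\min K<t_i\le\max K+q|K|$. Summing over $K$ gives $r\le(q+1)|U|$. All cells meeting $U$ have size at most $\beta(n)$, so

$$P\big(f(x_{t_r})>v+1/q\big)\le\prod_{\text{cells }C}\Big(1-\frac{|U\cap C|}{|C|}\Big)\le\exp\Big(-\frac r{(q+1)\beta(n)}\Big).$$

The sum over $r\ge1$ is at most $(q+1)\beta(n)$. Integrating over $v\in[0,1]$ yields

$$\sum_{\text{short }t\le n}\mathbb E(\operatorname{gap}(t)-1/q)_+\le(q+1)\beta(n).$$

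If there is any short step, then $\beta(n)\le2n/2^p$. This proves part 2. ∎

## B Planted Losses

From now on, $\theta_t=e_t$, so points and coefficient vectors coincide.

A *plant* $(m,d,\alpha)$ has a *time* $m$, a *lag* $d$ and a *level* $\alpha\ge0$, where $1\le d\le m$ and $m+2d\le n$. Its *start* is $m-d$ and its *ends* are the steps $t\in[m+d,m+2d]$. Its *windows* are the intervals $(m-d,t]$, one for each end. Given a collection of plants, define

$$Y=\{y\in[-1,1]^n:\text{the mean of }y\text{ on each window is at most its plant's level}\},$$

$$f(w)=\max_{y\in Y}\langle y,w\rangle.$$

This loss is convex, nonnegative since $0\in Y$, and at most 1 on the convex hull of the iterates. At every end $t$ of a plant with level $\alpha$, we have $f^{\mathcal O}(t)\le\alpha$.

**Lemma 8 (Basic properties).**

1. On vectors supported on $[1,t]$, $f$ does not change if all plants with times $m\ge t$ are deleted.
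2. Suppose all levels are 0. Consider walks on $\{0,\dots,n\}$ in which a move to a neighbouring integer costs 1, and a jump from the start of a plant to any of its ends is free. Then $(t-s)f(\operatorname{avg}(s,t])$ is the least cost of a walk from $s$ to $t$.

*Proof.* For part 1, take $y$ feasible for the plants with times below $t$, and set its entries after $t$ to $-1$. Lowering entries preserves those constraints. A window of a plant with $m\ge t$ has $d$ entries up to step $m$, followed by at least $d$ entries equal to $-1$, so its constraint holds too.

For part 2, the partial sums of any $y\in Y$ increase along a walk by at most its cost. Conversely, if $c(x)$ is the least cost from $s$ to $x$, then $y_x=c(x)-c(x-1)$ belongs to $Y$ and sums to $c(t)$ over $(s,t]$. ∎

By part 1, an algorithm's behaviour through step $m$ does not depend on plants with times $m$ or later. We may therefore choose the plant at time $m$ after seeing $V_m$ or $S_m$. To bound the loss of a point available at step $t$, we need only satisfy the constraints of plants with times below $t$.

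**Proof of Proposition 7.** All our lower bounds use planted losses. Extend such a loss $f$ to $\mathbb R^{n+1}$ by ignoring the last coordinate, and put

$$F(w)=\tfrac12\max\Big\{f(w),\ 4\max_{t\le n}(w_t-w_{t+1})-2\Big\}.$$

This function is convex and lies in $[0,1]$ on the convex hull of the iterates. Near $e_t$ it equals $2(w_t-w_{t+1})-1$, so a gradient step of size $1/2$ leads from $e_t$ to $e_{t+1}$.

We have $F\ge f/2$ everywhere, with equality on averages of at least two consecutive iterates. These include all planted windows. Finally, the restriction of $F$ to the span of past iterates is determined by that of $f$, so it gives the algorithm no further information. ∎

## C Lower Bounds for Randomized Algorithms

For positive integers $q,J,b$, let $D=2^{J+1}qb$ and

$$\mathcal D=\{(2q+2r+1)2^jb:\ 0\le j<J,\ 0\le r<q\}.$$

This is a set of $qJ$ lags, all strictly between $2qb$ and $D$.

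**Lemma 9 (Forgotten lags).** Let $m\ge D$ and $qJ\ge2k$, and let $V$ have dimension at most $k$. For $d\in\mathcal D$, there are numbers $\pi_d\in[0,1]$ with mean at least $1/2$, and vectors $z_d\perp V$ supported on $[1,m]$ with $\|z_d\|_\infty\le1$, such that:

1. The mean of $z_d$ on each window of a plant with time $m$ and lag $d$ is at most $-\pi_d/(12q)$.
2. The sum of $z_d$ over any interval is at most $2^Jb$ in absolute value.

*Proof.* For $d=(2q+2r+1)h$ with $h=2^jb$, let $\phi_d$ be $+1$ on $(m-d-h,m-d]$, $-1$ on $(m-d,m-d+h]$, and 0 elsewhere. These vectors have disjoint supports, and each sums to zero.

Let $P$ be the orthogonal projection of $\mathbb R^{\mathcal D}$ onto $\{c:\sum_dc_d\phi_d\perp V\}$. Its trace is at least $qJ-k\ge qJ/2$, and its entries lie in $[-1,1]$. Put $\pi_d=P_{dd}$ and $z_d=\sum_{d'}P_{d'd}\phi_{d'}$.

On a window with lag $d$, the vector $\phi_d$ sums to $-h$ and every other $\phi_{d'}$ sums to zero. The window has length at most $3d<12qh$, which gives part 1. An interval cuts at most two supports, and each contributes at most $2^{J-1}b$, which gives part 2. ∎

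**Proof of Theorem 2.** Take $q=\lceil2k/J\rceil$, $b=1$ and $m=D$, so that $3D\le n$. Make a single plant $(m,d,0)$ with $d$ uniform in $\mathcal D$. By Lemma 8, $V_m$ is independent of $d$. Apply Lemma 9 to $V_m$, and let

$$y=\frac{\pi_d}{24q}\mathbf 1+\frac{z_d}2\in Y.$$

Every point available after step $m$ lies in $V_m+\operatorname{span}(e_{m+1},\dots,e_n)$. It is therefore orthogonal to $z_d$ and has loss at least $\pi_d/(24q)$. A point available at step $m$ or earlier has loss at least 1, by Lemma 8 with $y=\mathbf 1$. Since $\mathbb E\pi_d\ge1/2$, some fixed $d$ gives the claim. ∎

**Proof of Proposition 6.** Fix $t$. Let $\ell^*=t-m+d$, and let $r$ be the distance from $t$ to $[m+d,m+2d]$. By Lemma 8, the tail of length $\ell$ has loss

$$\min\{1,(|\ell-\ell^*|+r)/\ell\}.$$

For $t\le m$, we have $r\ge\ell^*$, so all tails have loss 1 and the optimal length is 1. For $t>m$, we have $r<\ell^*$. The loss is then nonincreasing up to its unique minimum at $\ell^*$ and increasing after it, and $\ell^*$ grows with $t$. ∎

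**Proof of Theorem 3.** Take

$$J=\max\{1,\lfloor\tfrac14\log_2k\rfloor\},\qquad q=\lceil2k/J\rceil,\qquad b=\lfloor n/(12q2^J)\rfloor.$$

Then $4^J\le q\le4k/J$, $b\ge1$ and $6D\le n\le12D$.

Draw independent lags $d_i\in\mathcal D$ with probabilities proportional to $1/d$. Put $m_1=D$, $m_{i+1}=m_i+2d_i$ and $\alpha_i=\frac12-i/(12\cdot2^J)$. Make the plants $(m_i,d_i,\alpha_i)$ as long as $m_i+2D\le n$. Each lag exceeds $D/2^J$, so there are at most $6\cdot2^J$ plants and all levels are nonnegative. Their lags sum to at least $(n-3D)/2\ge n/4$.

Apply Lemma 9 to $V_{m_i}$, and write $\pi$ and $z$ for $\pi_{d_i}$ and $z_{d_i}$. Consider

$$y=\Big(\alpha_i+\frac\pi{48q}\Big)\mathbf 1+\frac z4\in[-1,1]^n.$$

It satisfies the constraints of plant $i$. Every earlier window has length at least $4qb$, so the mean of $y$ on it is at most

$$\alpha_i+\frac1{48q}+\frac{2^J}{16q}\le\alpha_i+\frac{2^J}{12q}\le\alpha_{i-1}.$$

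Thus $y$ satisfies the constraints of the first $i$ plants, and points available during $(m_i,m_{i+1}]$ have loss at least $\alpha_i+\pi/(48q)$. Points available earlier have loss at least $\alpha_{i-1}\ge\alpha_i+\pi/(48q)$, as $\alpha_{i-1}\mathbf 1$ shows. So the gap is at least $\pi/(48q)$ at each of the $d_i$ steps in $(m_i+d_i,m_{i+1}]$.

Condition on the earlier lags and on the algorithm's random choices. This fixes $V_{m_i}$ and whether plant $i$ is made. Because $d\cdot P(d_i=d)$ is constant on $\mathcal D$, the conditional expectation of $d_i\pi$ is at least half that of $d_i$. Hence

$$\mathbb E\sum_t\operatorname{gap}(t)\ge\frac1{96q}\,\mathbb E\sum_id_i\ge\frac n{384q}\ge\frac{nJ}{1536k}.$$

Some fixed sequence of lags attains this bound, and $J\ge\frac18\log_2k$. ∎

## D Lower Bounds for Deterministic Algorithms

All plants in this appendix have level 0, so each end is a step at which the optimal tail has zero loss.

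### D.1 Running Averages

**Proof of Theorem 4.** Put $D=\lfloor n/6\rfloor$, $H=\ln(n/(12k))>4$ and $g=\min\{1/2,H/(16k)\}$. We plant at times $m_1=D$ and $m_{j+1}=m_j+6d_j$, as long as $m_j+2D\le n$. The lag $d_j\in[1,D]$ is chosen so that the start $s_j=m_j-d_j$ obeys two rules:

- (a) $s_j\notin[m_i,m_i+3d_i)$ for all $i<j$.
- (b) $|s_j-s|>gd_j$ for all $s\in S_{m_j}$.

*Such a lag exists.* Give lag $d$ the weight $1/(d+k)$. The total weight is at least $\ln\frac{D+k+1}{k+1}\ge H$.

If a lag $d$ violates (a) for plant $i$, then $d-3d_i$ is a heavier lag that obeys (a). This map is injective, so (a) excludes at most half the weight.

A point $s=m_j-u$ of $S_{m_j}$ excludes only lags between $u/(1+g)$ and $u/(1-g)$. There are at most $1+2gu/(1-g^2)$ of them, each of weight at most $\min\{1/k,(1+g)/u\}$. Their total weight is at most $1/k+4g$. So (b) excludes weight at most $1+4gk<H/2$, and some lag remains.

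The lags sum to at least $(n-3D)/6\ge n/12$, which gives the required number of ends.

*Available averages are poor.* Let $s\in S_t$. By Lemma 8, we may discard plants with $m_j\ge t$. For each remaining plant, either $s\in S_{m_j}$ or $s\ge m_j$. In both cases $|s_j-s|>gd_j$.

Every end of plant $i$ is at distance at least $d_i$ from every start $s_j$. For $j\le i$ this holds because $s_j<m_i$, and for $j>i$ it follows from (a).

Consider a walk from $s$ to $t$ with cost $c$. If it has no jumps, then $c\ge t-s$. Otherwise, let its last jump use plant $j$, and let $c_1$ be the cost before that jump. An earlier jump using plant $i$ covers distance at most $3d_i$, and it is followed by at least $d_i$ unit moves before the next jump. Therefore $gd_j<|s_j-s|\le4c_1$, and

$$t-s\le4c_1+3d_j+(c-c_1)\le(4+12/g)c\le14c/g.$$

By Lemma 8, $f(\operatorname{avg}(s,t])\ge g/14$. ∎

### D.2 Linear Combinations

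We will build a bounded vector $z$ that stays orthogonal to the algorithm's memory and has a negative mean on every planted window. Each new plant may require a correction to $z$ at much older steps, and these corrections must not accumulate. The strategy has two cases. If the corrections are small in total, random signs make them cancel. If they are large in total, they can be combined to support a plant at a longer time scale.

Fix positive integers $q$ and $J$, and set

$$\delta=\frac1{400qJ},\qquad\tau=\frac{\delta^4}{12q^2},\qquad R=\frac{32q^3}{\delta^6},\qquad T_j=R^{2j}.$$

For $1\le j\le J$, the *game of depth $j$* is played on an interval $I$ of $T_j$ steps. We hold a vector $z$, initially zero.

At each step $t\in I$, an opponent reveals a subspace $K_t$ of the vectors supported on $I\cap[1,t]$, chosen as a function of the history. The subspaces must satisfy $K_{t-1}\subseteq K_t$, and $K_t$ must have codimension less than $jq$ in that space.

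We then either pass or *move*. To move, we propose $\Delta\in K_t$, draw a fair sign $\sigma$, add $\sigma\Delta$ to $z$, and make a plant at time $t$. Its lag may depend on $\sigma$.

**Lemma 10 (Planting strategy).** There is a strategy with the following properties against every opponent. The first two hold for every outcome of the signs.

1. Each plant is assigned two subintervals of $I$, a *period* and a *zone*. Periods are disjoint. The zone contains the plant's windows and is at most half as long as the period. At least $1/26$ of the period's steps are ends of the plant.
2. At all times, $z=v+\xi$ with $\|\xi\|_\infty\le2j\delta$ and $\|v\|_\infty\le1$. The vector $v$ is supported on the zones, sums to zero, and has mean at most $-1/(96q)$ on every window planted so far.
3. The expected number of *idle* steps, those in no period, is at most $3j\delta T_j$.

*Proof.* We use induction on $j$, and shift time so that $I=(0,T_j]$. Split $I$ into $R$ *blocks* of length $B=RT_{j-1}$, and split each block into $R$ *rounds* of length $T_{j-1}$.

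The strategy proceeds in *stages*. A stage takes place on one block $(b,b+B]$, and begins only if $b+13B\le T_j$. The first stage has $b=B$.

*Preparing a stage.* Split the first half of the preceding block $(b-B,b]$ into $q$ equal segments, and each segment into four equal quarters. Each quarter consists of whole rounds. The only zones meeting this block will be those of games of depth $j-1$ played in its rounds, and by property 1 they cover at most half of each round. We can therefore select $h=B/(16q)$ steps outside all existing zones in each quarter.

Let $\phi_i$ take the values $+1,-1,-1,+1$ on the selected steps of the four quarters of segment $i$, and 0 elsewhere. Write $\phi(c)=\sum_ic_i\phi_i$ and $\Phi=\{\phi(c):c\in\mathbb R^q\}$.

*The reduced opponent.* Suppose that $\ell$ steps of a round have elapsed at time $t$, and that $K_t\cap\Phi=\{0\}$. Let $K'_t$ consist of the vectors $\zeta$ supported on those $\ell$ steps such that $\zeta+\phi(c)\in K_t$ for some $c$. This $c$ is unique, and we denote it by $\lambda(\zeta)$. The spaces $K'_t$ increase during the round, and $\lambda$ is linear and consistent over time.

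The vectors $\zeta+\phi(c)$ form a space of dimension $\ell+q$. Its intersection with $K_t$ has dimension greater than $\ell+q-jq$ and projects injectively onto $K'_t$. So $K'_t$ has codimension less than $(j-1)q$. For $j=1$ this is impossible, and hence $K_t\cap\Phi\ne\{0\}$ throughout the stage.

*Playing a round.* In round $r$, we play the strategy of depth $j-1$ against $K'_t$. Let $\zeta$ be its current vector. When it proposes $\Delta'$, we propose $\Delta'+\phi(\lambda(\Delta'))$, pass the sign on to it, and adopt its plant, period and zone.

Let $\mu_r$ be the largest value of $\|\lambda(\zeta\pm\Delta')\|_\infty$ over both signs and all its proposals so far in this round, or 0 if there are none. We *interrupt* the round as soon as $K_t\cap\Phi\ne\{0\}$ or a proposal makes $\mu_r>\tau$. That proposal is not executed, and we pass for the rest of the round. For $j=1$, every round is interrupted at once, so no recursive call is needed.

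For $j\ge2$, an interrupted game is a prefix of a legal game, since the opponent could continue by revealing the whole space. So properties 1 and 2 apply to it. They also give $\|\zeta\pm\Delta'\|_\infty\le2$ for every proposal, whether executed or not.

*Ending a round.* Let $X_r$ be the final value of $\lambda(\zeta)$ in round $r$, or 0 if no move was made. Let $\Lambda=\sum_rX_r$, where sums over $r$ run over the rounds of this stage so far. At the last step $m$ of the round, we act as follows.

- If $K_m\cap\Phi\ne\{0\}$ or $\sum_r\mu_r\ge2q/\delta$, we make a *large move*, described below. The next stage is on the block $(b+13B,b+14B]$.
- Otherwise, if $\|\Lambda\|_\infty>\delta/2$, we *abandon* the stage and pass for the rest of its block.
- Otherwise, we continue with the next round, if any.

A stage without a large move is followed by one on the next block.

*The large move.* We need a vector

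$$\Delta=\phi(c)+\eta\in K_m,\qquad\|c\|_\infty=1,\quad\|\eta\|_\infty\le\delta,$$

with $\eta$ supported on $(b,m]$. If $K_m\cap\Phi\ne\{0\}$, we can take $\eta=0$.

Otherwise, each round supplies a vector $\zeta_r^*$ supported in that round, with

$$\|\zeta_r^*\|_\infty\le2,\qquad\|\lambda(\zeta_r^*)\|_\infty=\mu_r,\qquad\zeta_r^*+\phi(\lambda(\zeta_r^*))\in K_m.$$

Some coordinate $i$ has $\sum_r|\lambda_i(\zeta_r^*)|\ge2/\delta$. Add these elements of $K_m$ with signs that align this coordinate. The sum is $\phi(c')+\eta'$ with $\|c'\|_\infty\ge2/\delta$ and $\|\eta'\|_\infty\le2$. Dividing by $\|c'\|_\infty$ gives $\Delta$.

Now choose $i$ with $|c_i|=1$ and draw $\sigma$. Start the plant at the end of the first quarter of segment $i$ if $\sigma c_i=1$, and at the end of its third quarter otherwise. In both cases, $\sigma\phi(c)$ sums to $-h$ on each of the plant's windows. The lag lies between $B/2$ and $2B$. Assign the zone $(b-B,b+5B]$ and the period $(m,b+13B]$. Later stages use only steps after $b+12B$, so this zone does not affect their preparation.

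*Property 1.* The new zone has length $6B$ and contains the windows. The new period has length between $12B$ and $13B$, contains more than $B/2$ ends, and meets no other period. All other plants inherit the property from their rounds.

*Property 2.* Let $v$ be the sum of the vectors $v$ of all rounds and the terms $\sigma\phi(c)$ of all large moves. These summands have disjoint supports inside the zones, each sums to zero, and each has sup norm at most 1.

On a window planted inside a round, only that round's summand is nonzero, because the $\phi_i$ avoid existing zones. A window of a large move starts at a round boundary, so every other summand lies wholly inside or wholly outside it. The mean of $v$ on it is therefore at most $-h/(6B)=-1/(96q)$.

The remainder $\xi=z-v$ has three parts.

- The remainders of the rounds have disjoint supports and are bounded by $2(j-1)\delta$.
- The corrections $\phi(\lambda(\cdot))$ of a stage add up to a vector bounded by $\delta/2+\tau\le\delta$. Different stages place them on different blocks.
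- The terms $\sigma\eta$ are bounded by $\delta$ and lie on different blocks.

Hence $\|\xi\|_\infty\le2j\delta$.

*Property 3.* Steps outside both the stage blocks and the periods of large moves number at most $14B\le\delta T_j$.

In a stage, the rounds before the last have $\sum_r\mu_r<2q/\delta$, and each is interrupted only if $\mu_r>\tau$. So at most $2q/(\delta\tau)+1\le\delta R$ rounds are interrupted.

Each sign is drawn after the decision to execute its proposal, so the $X_r$ are martingale differences. They satisfy $\|X_r\|_\infty\le\min\{\tau,\mu_r\}$, and $\sum_r\min\{\tau,\mu_r\}\le2q/\delta+\tau\le3q/\delta$. Conditional on the history before the stage, the final value of $\Lambda$ therefore satisfies

$$\mathbb E\|\Lambda\|_2^2=\mathbb E\sum_r\|X_r\|_2^2\le q\tau\cdot\frac{3q}\delta=\frac{\delta^3}4.$$

By Markov's inequality, the stage is abandoned with probability at most $\delta$. Interruptions and abandonments thus cost at most $2\delta T_j$ idle steps in expectation.

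Finally, consider a round that begins, with $j\ge2$. If it is not interrupted, its idle steps are those of a legal game of depth $j-1$. Extending interrupted games as above shows that this case contributes at most $3(j-1)\delta T_{j-1}$ in conditional expectation. There are at most $R^2$ rounds, so the total from all sources is at most $3j\delta T_j$. ∎

**Proof of Theorem 5.** Take $q=\lfloor k/J\rfloor+1$, so that $k<qJ\le2k$. Then $1/\delta\le800k$ and $R\le(800k)^9$, which gives $T_J\le n$.

Play games of depth $J$ on $\lfloor n/T_J\rfloor$ consecutive intervals, which cover at least $n/2$ steps. On an interval $I$, let $K_t$ consist of the vectors supported on $I\cap[1,t]$ that are orthogonal to $V_t$. This is a legal opponent: the spaces have codimension at most $k$, they increase because $V_t\subseteq V_{t-1}+\operatorname{span}(e_t)$, and by Lemma 8 they are determined by the earlier plants.

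Fix a step $t$, and let $z$ be the sum of the vectors of all games after step $t-1$. It is orthogonal to $V_{t-1}+\operatorname{span}(e_t)$, and $\|z\|_\infty\le1+1/200$. On every window planted before time $t$, its mean is at most

$$-\frac1{96q}+2J\delta\le-\frac1{200q}.$$

Hence $y=z/2+\mathbf 1/(400q)$ lies in $[-1,1]^n$ and satisfies the constraints of these plants. By Lemma 8, every point available at step $t$ has loss at least $1/(400q)\ge J/(800k)$. This holds for all $t$ and for every outcome of the signs.

By properties 1 and 3, the expected number of steps that are ends is at least

$$\frac n2\cdot\frac{1-3J\delta}{26}>\frac n{60}.$$

Fixing an outcome with at least this many ends gives the required instance. ∎
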